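\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\newcommand{\xin}{x_{\mathrm{in}}}
\newcommand{\xout}{x_{\mathrm{out}}}
\DeclareMathOperator{\nnz}{nnz}

\title{Distributed Coordinate Descent with Fourth-Root Dependence on Row Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce Coral (COlumn-and-Row sAmpLing), a method for training regularized linear models whose $d$ features are split evenly, but otherwise arbitrarily, among $c$ nodes. Let each node handle $\tau$ features per iteration, and put $m=\lceil d/(c\tau)\rceil$. Let $\mu\le1$ be the strong convexity constant, $\omega$ the largest number of nonzeros in a row of the data, and $\sigma\le\omega$ the squared spectral norm of the normalized data. Up to a logarithm, the Hydra method of Richt\'arik and Tak\'a\v{c} takes $(m+\sigma)/\mu$ iterations, and its accelerated form takes $\sqrt{m(m+\sigma)/\mu}$. Coral takes $(m+\min\{\sigma^{1/2},\omega^{1/4}\})/\sqrt\mu$, with the same order of expected arithmetic and communication per iteration. The gain comes from exchanging a small random submatrix, on which the nodes can take many steps without communicating. Storing and reusing the submatrices lowers the exponent of $\omega$ to $1/5$ when $m=1$, at the price of more local work.
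\end{abstract}

\section{Introduction}

Randomized coordinate descent is a standard tool for fitting regularized linear models. Its complexity has been studied for serial updates \citep{Nes12}, for parallel updates \citep{Bra11,PCDM}, and with acceleration \citep{APPROX,HR19}.

For data spread over a cluster, \citet{Hydra} proposed Hydra. The columns of an $n\times d$ data matrix are divided among $c$ nodes. In one iteration every node works on $\tau$ of its columns, and the nodes then sum vectors of length $n$. A pass over the data thus takes $m=\lceil d/(c\tau)\rceil$ iterations. For a $\mu$-strongly convex objective with $\mu\le1$, the main theorem of that paper gives an iteration count of order $(m+\sigma)/\mu$ times a logarithm, where $\sigma$ is the squared spectral norm of the column-normalized data. The accelerated method Hydra$^2$ \citep{Hydra2}, when restarted \citep{FQ20}, lowers this to $\sqrt{m(m+\sigma)/\mu}$.

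Neither bound falls below $\sqrt{\sigma/\mu}$, whatever $\tau$ is. For correlated features $\sigma$ can equal $\omega$, the largest number of nonzeros in a row, and $\omega$ can equal $d$. In that case the bounds promise no linear speedup at all.

\textbf{Coral.} We give a method for the same setting that needs
\[
O\left(\frac{m+\min\{\sigma^{1/2},\,\omega^{1/4}\}}{\sqrt\mu}\,\log\frac{(2+\sigma/\mu)\Delta}{\epsilon\rho}\right)
\]
iterations to reduce an initial error $\Delta$ to $\epsilon$ with probability at least $1-\rho$ (Theorem~\ref{thm:main}). The result holds for every balanced partition and every $\tau$. It covers all losses for which Hydra has a communication protocol, together with nonsmooth separable regularizers. An iteration has the same expected cost as one of Hydra, up to a constant.

\textbf{The main insight.} Consider a stochastic method that reads one random column and one random row per step, and corrects its estimates against an anchor point renewed every $h$ steps. Measured in anchor updates, it behaves as if $\sigma$ were $d/h$. Given a few products of the matrix with the anchor, \emph{those $h$ steps depend on the data only through the entries at which the sampled rows meet the sampled columns}. We call this submatrix the \emph{core}. It has at most $h^2\omega/d$ nonzeros on average, so it fits into one Hydra message when $h=\sqrt{nd/\omega}$. Since $n\ge d$ in Hydra's setting, this gives $d/h\le\sqrt\omega$. We also show that the anchor can be renewed from $\tau$ columns per node, which makes $m$ enter the bound additively.

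\textbf{Outline.} Section~\ref{sec:problem} fixes the problem and the cost model, and Section~\ref{sec:method} states the method. The rate is proved in Section~\ref{sec:rate} and compared with earlier work in Section~\ref{sec:disc}. Section~\ref{sec:protocol} gives the communication protocol and a version that sends its cores only once. Section~\ref{sec:ext} describes the limits of the results.

\section{The problem}\label{sec:problem}

The task is
\begin{equation}\label{eq:P}
\min_{x\in\R^d}\ L(x):=f(x)+R(x).
\end{equation}
Superscripts denote coordinates, $\|\cdot\|$ is the Euclidean norm, and a prime on a function denotes its gradient.

\paragraph{Loss function $f$.} We take $f(x)=\phi(\bA x)$ with $\bA\in\R^{n\times d}$ and $\phi(u)=\sum_{j=1}^n\phi_j(u^j)$. Each $\phi_j$ is convex with a $1$-Lipschitz derivative. We rescale the coordinates so that every column $\bA_{:i}$ has norm one. The weighted norm of \citet{Hydra} is then Euclidean, and their $\sigma$ equals $\|\bA\|^2$. They require $\bA^T\bA$ to be positive definite. We use only the consequence $n\ge d$.

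\emph{Example.} The square, logistic and square hinge losses have this form. For the logistic loss one absorbs a factor $1/2$ into $\bA$.

\paragraph{Regularizer $R$.} We take $R(x)=\sum_iR_i(x^i)$ with each $R_i$ proper, closed and convex. Each $R_i$ is known to all nodes or is specified by $O(1)$ numbers. We are given $\mu_f,\mu_R\ge0$ such that $f$ is $\mu_f$-strongly convex, $R$ is $\mu_R$-strongly convex, and $\mu:=\mu_f+\mu_R>0$. The minimizer of \eqref{eq:P} is $x_*$, and $L^*=L(x_*)$.

\emph{Example.} Weighted L1 and L2 penalties, box constraints and their sums are admissible regularizers.

\paragraph{Cost of an iteration.} Each node stores $s=d/c$ columns and knows $\phi$. The nodes share a random seed. We fix $1\le\tau\le s$ and put $m=\lceil s/\tau\rceil$. An iteration is \emph{standard} if
\begin{itemize}
\item it uses $O(1)$ reduce-all (summation) operations, of expected total length $O(n)$;
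\item each node reads $O(\tau)$ of its columns, in expectation;
\item each node performs $O(n)$ further scalar operations, in expectation.
\end{itemize}
Drawing an index, evaluating $\phi_j'$ and taking a one-dimensional proximal step for $R_i$ count as scalar operations. These are the costs of Hydra's basic protocol. A full pass over the data counts as $m$ standard iterations.

\section{Distributed coordinate descent on sampled cores}\label{sec:method}

Put $\kappa=\mu_f/2$ and $\nu=\mu_R+\kappa\ge\mu/2$. The state of the method is a triple $w=(x,y,v)\in\R^d\times\R^n\times\R^d$. Define
\begin{equation}\label{eq:XY}
X^i(w)=\arg\min_{t\in\R}\Big\{(\bA_{:i}^Ty)\,t+\tfrac\kappa2(t-v^i)^2+R_i(t)\Big\},
\qquad Y(w)=\phi'(\bA x).
\end{equation}
The first map is a coordinate step in which $\bA_{:i}^Ty$ stands in for the partial derivative. We also use the full proximal gradient step
\[
\mathcal T(u)=\arg\min_x\big\{\ve{f'(u)}{x}+\tfrac\sigma2\|x-u\|^2+R(x)\big\}.
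\]
Throughout, $\sigma$ may be replaced by any upper bound that does not exceed $d$.

\begin{center}
\begin{tabular}{rl}
\hline
\multicolumn{2}{l}{\textbf{Algorithm 1} Coral}\\
\hline
\multicolumn{2}{l}{\textbf{Parameters:} $\xin\in\R^d$; integers $1\le h\le c\tau$ and $N\ge1$; $0<\theta\le\frac12$}\\
\multicolumn{2}{l}{Put $q=1-1/h$, \ $\eta=1/(2m)$, \ $\gamma=\eta\theta/h$}\\[2pt]
1 & $w\leftarrow(\xin,\phi'(\bA\xin),\xin)$\\
2 & \textbf{repeat} $N$ times (\emph{epochs})\\
3 & \quad $\tilde w=(\tilde x,\tilde y,\tilde v)\leftarrow w$; compute $X(\tilde w)$ and $\bA X(\tilde w)$\\
4 & \quad \textbf{repeat} $m$ times (\emph{rounds})\\
5 & \qquad $w_0\leftarrow w$; draw $\hat S$; \ $g\leftarrow\big(X(\tilde w)+\frac s\tau(X(w_0)-X(\tilde w))^{\hat S},\ Y(w_0),\ \tilde x\big)$\\
6 & \qquad $b\leftarrow(1-\eta)w_0+\eta(1-\theta)\tilde w+\eta\theta g$\\
7 & \qquad draw columns $i_0,\dots,i_{h-1}$ and rows $j_0,\dots,j_{h-1}$\\
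8 & \qquad \textbf{for} $t=0,\dots,h-1$: \ $\bar w_t\leftarrow qw_t+(1-q)b$, \ $w_{t+1}\leftarrow\bar w_t+\gamma\delta_t$\\
9 & \qquad $w\leftarrow w_h$\\
10 & \textbf{return} $\xout=\mathcal T(X(w))$\\
\hline
\end{tabular}
\end{center}

All draws are independent. The steps have the following meaning.

\textbf{Step 3.} This is one pass over the data. It supplies the anchor of the epoch.

\textbf{Step 5.} The set $\hat S$ is Hydra's $\tau$-distributed sampling: each node independently contributes a uniformly random set of $\tau$ of its coordinates. The vector $u^{\hat S}$ agrees with $u$ on $\hat S$ and vanishes elsewhere. The first component of $g$ is thus an unbiased estimate of $X(w_0)$.

\textbf{Step 7.} Each $i_t$ is uniform on $\{1,\dots,d\}$. Each $j_t$ equals $j$ with probability $\pi_j=\|\bA_{j:}\|^2/d$; these probabilities sum to one. Let $\mathcal J=\{j_0,\dots,j_{h-1}\}$. The \emph{core} $\bC$ is the matrix whose column $\bC_{:t}$ is the restriction of $\bA_{:i_t}$ to the rows in $\mathcal J$.

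\textbf{Step 8.} With $e_i$ denoting a unit coordinate vector, the correction is
\begin{equation}\label{eq:delta}
\delta_t=(\alpha_te_{i_t},\ \alpha'_te_{j_t},\ 0),\qquad
\alpha_t=d\big(X^{i_t}(\bar w_t)-X^{i_t}(w_0)\big),\qquad
\alpha_t'=\frac{Y^{j_t}(\bar w_t)-Y^{j_t}(w_0)}{\pi_{j_t}}.
\end{equation}
The vectors $\bar w_t$ are never formed. Section~\ref{sec:basic} shows how every node obtains all the scalars $\alpha_t,\alpha'_t$ from the core.

\emph{Plain variant.} When $\sigma$ is already small, we do without a core. We set $h=1$, draw a second $\tau$-distributed sampling $\hat S'$ in Step 7, and use
\[
\delta_0=\Big(\tfrac s\tau\big(X(\bar w_0)-X(w_0)\big)^{\hat S'},\ Y(\bar w_0)-Y(w_0),\ 0\Big).
\]

\section{Convergence rate analysis}\label{sec:rate}

\emph{Notation:} For a differentiable convex $F$, let $D_F(u',u)=F(u')-F(u)-\ve{F'(u)}{u'-u}$. If $F'$ is $\ell$-Lipschitz, then \citep[Theorem 2.1.5]{Nes04}
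\begin{equation}\label{eq:smooth}
\tfrac1{2\ell}\|F'(u')-F'(u)\|^2\le D_F(u',u)\le\tfrac\ell2\|u'-u\|^2.
\end{equation}

\subsection{Three quantities: $\bar\omega$, $Z$ and $V$}

Let $\omega_j$ be the number of nonzeros in row $j$ of $\bA$, and put
\[
\omega=\max_j\omega_j,\qquad\bar\omega=\sum_j\pi_j\omega_j,\qquad Z(h)=\E[\nnz(\bC)].
\]
The weighted average $\bar\omega$ appears in \citet{APPROX}. We have $1\le\bar\omega\le\omega\le d$, and also $1\le\sigma\le\omega$ \citep[Lemma 1]{Hydra}.

\begin{lemma}\label{lem:core}
$Z(h)\le\min\{h^2\bar\omega/d,\ h\nnz(\bA)/d\}$.
\end{lemma}
\begin{proof}
Row $j$ belongs to $\mathcal J$ with probability at most $\min\{h\pi_j,1\}$. The columns are drawn independently of the rows, so in that event row $j$ contributes $h\omega_j/d$ nonzeros in expectation. Sum over $j$.
\end{proof}

The noise in Step 8 is measured by $V$, where $V=d$ for the corrections \eqref{eq:delta} and $V=m+\sigma$ for the plain variant. Write $\delta_t=(\delta_t^{\rm x},\delta_t^{\rm y},0)$. Let $\E_t$ be the expectation over the draw used in $\delta_t$, with all other draws fixed. Note that $w_t$ and $\bar w_t$ do not depend on this draw. The next lemma is proved in Appendix~\ref{app:var}.

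\begin{lemma}\label{lem:var}
(i) For fixed $u\in\R^d$, the vector $\zeta=\frac s\tau u^{\hat S}-u$ satisfies $\E\zeta=0$ and $\E\|\bA\zeta\|^2\le m\|u\|^2$.

(ii) In both variants $\E_t\delta_t=(X(\bar w_t)-X(w_0),\,Y(\bar w_t)-Y(w_0),\,0)$, and
\[
\E_t\|\bA\delta^{\rm x}_t\|^2\le V\|X(\bar w_t)-X(w_0)\|^2,\qquad
\E_t\|\bA^T\delta^{\rm y}_t\|^2\le V\|Y(\bar w_t)-Y(w_0)\|^2.
\]
\end{lemma}

\subsection{Choice of the parameters $\theta$ and $h$}

We always use
\begin{equation}\label{eq:theta}
\theta=\min\Big\{\tfrac12,\ \sqrt{\nu/8},\ m\sqrt{\nu h/V}\Big\}.
\end{equation}
A larger $h$ permits a larger $\theta$ but produces a larger core. Our default is
\begin{equation}\label{eq:hstar}
h^*=\min\Big\{c\tau,\ \big\lfloor\sqrt{nd/\bar\omega}\big\rfloor\Big\},
\qquad\text{for which}\qquad
Z(h^*)\le n,\qquad\frac d{h^*}\le\max\Big\{m,\ 2\sqrt{d\bar\omega/n}\Big\}.
\end{equation}

\subsection{A potential function}

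Let $\psi$ be the convex conjugate of the $\nu$-strongly convex function $R+\frac\kappa2\|\cdot\|^2$. Then $\psi'$ is $(1/\nu)$-Lipschitz and $X(w)=\psi'(\kappa v-\bA^Ty)$. Put $y_*=\phi'(\bA x_*)$ and $w_*=(x_*,y_*,x_*)$. Since $-\bA^Ty_*\in\partial R(x_*)$, we have $X(w_*)=x_*$ and $Y(w_*)=y_*$. Define
\[
\Psi(w)=\phi(\bA x)+\psi(\kappa v-\bA^Ty),\qquad D=D_\Psi,\qquad\Phi(w)=D(w,w_*).
\]
The function $\Phi$ is convex and nonnegative, $D_\Phi=D$, and
\begin{equation}\label{eq:grad}
\Phi'(w)=\big(\bA^T(Y(w)-y_*),\ -\bA(X(w)-x_*),\ \kappa(X(w)-x_*)\big).
\end{equation}
Applying \eqref{eq:smooth} to $\phi$ and $\psi$ gives
\begin{align}
D(w',w)&\ge\tfrac12\|Y(w')-Y(w)\|^2+\tfrac\nu2\|X(w')-X(w)\|^2,\label{eq:low}\\
D(w',w)&\le\tfrac12\|\bA(x'-x)\|^2+\tfrac1{2\nu}\|\kappa(v'-v)-\bA^T(y'-y)\|^2.\label{eq:up}
\end{align}
Strong convexity of $f$ gives
\begin{equation}\label{eq:sc}
\Phi(w)\ge D_f(x,x_*)\ge\kappa\|x-x_*\|^2.
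\end{equation}

\begin{lemma}\label{lem:step}
Fix a round and condition on everything that precedes it. For $0\le t<h$,
\[
\E\Phi(w_{t+1})\le q\,\E\Phi(w_t)+(1-q)\Big[(1-\eta)\Phi(w_0)+\eta\big(1-\tfrac\theta2\big)\Phi(\tilde w)\Big].
\]
\end{lemma}

\begin{proof}
Put $\lambda=(1-\eta)/h$ and $\lambda'=\eta(1-\theta)/h$, so that $q+\lambda+\lambda'+\gamma=1$. From $\gamma=\theta/(2mh)$ and \eqref{eq:theta},
\begin{equation}\label{eq:weights}
\lambda\ge\frac1{2h},\qquad\lambda'\ge\frac1{4mh},\qquad
\frac{\gamma^2V}{\nu}\le\frac1{4h}\le\frac\lambda2,\qquad
\frac{\gamma^2m}\lambda\le\frac{\theta^2}{2mh}\le\frac\nu{16mh}.
\end{equation}
Write $\bar X,X_0,\tilde X$ for the values of $X$ at $\bar w_t,w_0,\tilde w$, and likewise $\bar Y,Y_0$. Let
\[
P=\nu\|\bar X-X_0\|^2,\qquad Q=\|\bar Y-Y_0\|^2,\qquad\tilde P=\nu\|\bar X-\tilde X\|^2.
\]
By Lemma~\ref{lem:var}(i), $g=(X_0+\zeta,Y_0,\tilde x)$ with $\E\zeta=0$ and $\E\|\bA\zeta\|^2\le m\|X_0-\tilde X\|^2$.

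Let $H(w)=\Phi(w)-D(w,\bar w_t)$ be the affine function tangent to $\Phi$ at $\bar w_t$. By \eqref{eq:up}, Lemma~\ref{lem:var}(ii) and \eqref{eq:weights},
\begin{equation}\label{eq:one}
\E_t\Phi(w_{t+1})\le H(\E_tw_{t+1})+\frac{\gamma^2V}{2\nu}(P+Q)\le H(\E_tw_{t+1})+\frac\lambda4(P+Q).
\end{equation}
Steps 6 and 8 give
\[
\E_tw_{t+1}=qw_t+\lambda w_0+\lambda'\tilde w+\gamma z,\qquad z:=(\bar X+\zeta,\ \bar Y,\ \tilde x).
\]
We bound $H$ at these four points. By \eqref{eq:low},
\[
H(w_t)\le\Phi(w_t),\qquad H(w_0)\le\Phi(w_0)-\tfrac12(P+Q),\qquad H(\tilde w)\le\Phi(\tilde w)-\tfrac12\tilde P.
\]
For the last point, write $H(z)=H(w_*)+\ve{\Phi'(\bar w_t)}{z-w_*}$ and insert \eqref{eq:grad}. The term $\ve{\bar Y-y_*}{\bA(\bar X-x_*)}$ appears twice, with opposite signs. Hence
\begin{align*}
H(z)&=-D(w_*,\bar w_t)+\ve{\bar Y-y_*}{\bA\zeta}+\kappa\ve{\bar X-x_*}{\tilde x-x_*}\\
&\le\ve{\bar Y-y_*}{\bA\zeta}+\tfrac\kappa2\|\tilde x-x_*\|^2
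\ \le\ \ve{\bar Y-y_*}{\bA\zeta}+\tfrac12\Phi(\tilde w).
\end{align*}
The first inequality uses $D(w_*,\bar w_t)\ge\frac\nu2\|\bar X-x_*\|^2$ and $\nu\ge\kappa$. The second uses \eqref{eq:sc}. Substituting into \eqref{eq:one},
\[
\E_t\Phi(w_{t+1})\le q\Phi(w_t)+\lambda\Phi(w_0)+\big(\lambda'+\tfrac\gamma2\big)\Phi(\tilde w)+\Xi,
\]
where $\Xi=\gamma\ve{\bar Y-y_*}{\bA\zeta}-\frac\lambda4(P+Q)-\frac{\lambda'}2\tilde P$. Now
\[
\gamma\ve{\bar Y-Y_0}{\bA\zeta}\le\frac\lambda4Q+\frac{\gamma^2}\lambda\|\bA\zeta\|^2,
\qquad
\frac\lambda4P+\frac{\lambda'}2\tilde P\ge\frac{P+\tilde P}{8mh}\ge\frac{\nu\|X_0-\tilde X\|^2}{16mh}.
\]
Therefore
\[
\Xi\le\gamma\ve{Y_0-y_*}{\bA\zeta}+\frac{\gamma^2}\lambda\|\bA\zeta\|^2-\frac\nu{16mh}\|X_0-\tilde X\|^2.
\]
Only $\zeta$ is random on the right, so the last inequality in \eqref{eq:weights} gives $\E\Xi\le0$. The claim follows because $\lambda=(1-q)(1-\eta)$ and $\lambda'+\gamma/2=(1-q)\eta(1-\theta/2)$.
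\end{proof}

\begin{lemma}\label{lem:epoch}
For every $\xin\in\R^d$, the state after $N$ epochs satisfies
\[
\E\|X(w)-x_*\|^2\le\frac2\nu\Big(1+\frac\sigma\nu\Big)e^{-\theta N/8}\,D_f(\xin,x_*).
\]
\end{lemma}

\begin{proof}
Condition on the start of an epoch and put $\Theta=(1-\theta/2)\Phi(\tilde w)$. Applying Lemma~\ref{lem:step} $h$ times shows that every round satisfies
\[
\E\Phi(w_h)\le(1-\chi)\,\E\Phi(w_0)+\chi\Theta,\qquad\chi:=\eta(1-q^h)\ge\frac{1-e^{-1}}{2m}\ge\frac{0.3}m.
\]
After $m$ rounds the weight on $\Theta$ is $1-(1-\chi)^m\ge1-e^{-0.3}\ge\frac14$, and the remaining weight is on $\Phi(\tilde w)$. So an epoch multiplies $\E\Phi$ by at most $1-\theta/8$.

The function $F=f-\frac\kappa2\|\cdot\|^2$ is convex, has a $\sigma$-Lipschitz gradient, and satisfies $D_F\le D_f$. By \eqref{eq:smooth}, the initial potential is at most
\[
D_f(\xin,x_*)+\tfrac1{2\nu}\|F'(\xin)-F'(x_*)\|^2\le(1+\sigma/\nu)\,D_f(\xin,x_*).
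\]
Finally, $\|X(w)-x_*\|^2\le2\Phi(w)/\nu$ by \eqref{eq:low}.
\end{proof}

\subsection{Fast rates for distributed learning with Coral}

Smoothness of $f$, the minimality of $\mathcal T(u)$ and convexity of $f$ give, for all $u,p\in\R^d$,
\begin{equation}\label{eq:final}
L(\mathcal T(u))\le f(u)+\ve{f'(u)}{p-u}+\tfrac\sigma2\|p-u\|^2+R(p)\le L(p)+\tfrac\sigma2\|p-u\|^2.
\end{equation}
This converts Lemma~\ref{lem:epoch} into our main result.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:problem}, fix any balanced partition and any $1\le\tau\le s$. Let $L(\xin)-L^*\le\Delta<\infty$, $0<\epsilon<\Delta$ and $0<\rho<1$. Run Coral with $h=h^*$ if $\sigma^2>d\bar\omega/n$, and run the plain variant otherwise. Take $\theta$ from \eqref{eq:theta} and
\[
N=\left\lceil\frac8\theta\log\frac{(1+\sigma/\nu)^2\Delta}{\epsilon\rho}\right\rceil.
\]
Then $\Prob(L(\xout)-L^*\le\epsilon)\ge1-\rho$, and the run consists of
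\begin{equation}\label{eq:T}
T=O\left(\left[\frac d{c\tau}+\frac1{\sqrt{\mu_f+\mu_R}}\left(\frac d{c\tau}+\min\Big\{\sigma^{1/2},\Big(\frac{d\bar\omega}n\Big)^{1/4}\Big\}\right)\right]\log\frac{(2+\sigma/\mu)\Delta}{\epsilon\rho}\right)
\end{equation}
standard iterations. The implied constants are absolute, and $d\bar\omega/n\le\omega$.
\end{theorem}

\begin{proof}
Since $-f'(x_*)\in\partial R(x_*)$, we have $D_f(\xin,x_*)\le\Delta$. By \eqref{eq:final} with $p=x_*$ and Lemma~\ref{lem:epoch},
\[
\E[L(\xout)-L^*]\le\frac\sigma\nu\Big(1+\frac\sigma\nu\Big)e^{-\theta N/8}\Delta\le\epsilon\rho.
\]
Markov's inequality gives the probability bound.

By Lemma~\ref{lem:protocol} below and $Z(h^*)\le n$, each round is a standard iteration. An epoch therefore costs $2m$ of them. Steps 1 and 10 and the computation of $\pi$ and $\bar\omega$ take $O(1)$ passes. Thus $T=O(mN)$. Since $\nu\ge\mu/2$,
\[
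\frac m\theta\le2m+\frac{4m+\sqrt{2V/h}}{\sqrt\mu}.
\]
In the plain variant $V/h=m+\sigma$. Otherwise $V/h=d/h^*$, which is bounded in \eqref{eq:hstar}. This proves \eqref{eq:T}.
\end{proof}

\section{Discussion}\label{sec:disc}

In this section we take $\mu\le1$ and leave out logarithms.

\subsection{Insights into the convergence rate}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
method & iterations & iterations at $\tau=s$ & linear speedup for\\
\hline
Hydra & $(m+\omega)/\mu$ & $\omega/\mu$ & $c\tau\le d/\omega$\\
Hydra$^2$ with restarts & $\sqrt{m(m+\omega)/\mu}$ & $\omega^{1/2}/\sqrt\mu$ & $c\tau\le d/\omega$\\
Coral & $(m+\omega^{1/4})/\sqrt\mu$ & $\omega^{1/4}/\sqrt\mu$ & $c\tau\le d/\omega^{1/4}$\\
\hline
\end{tabular}
\caption{Orders of the guarantees when $\sigma=\omega$.}\label{tbl}
\end{table}

\paragraph{Correlated features.} Table~\ref{tbl} treats the case $\sigma=\omega$. It occurs, for instance, for a normalized $0/1$ matrix with constant row sums and constant column sums. At $m=\omega^{1/4}$, Coral gains a factor $\omega^{3/8}$ over Hydra$^2$ in both communication and arithmetic.

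\paragraph{Speedup by increasing $c\tau$.} Since $\omega\le d$, the bound \eqref{eq:T} decreases in proportion to $1/(c\tau)$ up to $c\tau=d^{3/4}$, for every data matrix and every partition. If $n\ge d\bar\omega$, it does so over the whole range $c\tau\le d$.

\subsection{Comparison with other methods}

\paragraph{Coral vs Hydra, Hydra$^2$ and CoCoA.} \citet{CLZ} prove that the square root of the condition number is a lower bound on the number of rounds for a class of feature-partitioned methods defined by a span condition. Coral lies outside that class, because it transmits entries of $\bA$. The chain construction of \citet{Nes04}, which they also use, shows that a sharper analysis of Hydra or Hydra$^2$ could not yield \eqref{eq:T}. The proof is in Appendix~\ref{app:chain}.

\begin{proposition}\label{prop:chain}
Let $0<\mu\le\frac12$, let $r,k\ge1$ be integers, and define $\varphi>0$ by $\cosh\varphi=1+\frac\mu{(1-\mu)r}$. There is a least squares instance with $R=0$, $\mu_f=\mu$ and $\omega=2r$, whose coordinates form groups $G_1,\dots,G_{2k}$ of size $r$, such that:
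\begin{itemize}
\item[(i)] $f'(0)$ is supported on $G_1$, and $\bA^T\bA$ couples only equal or adjacent groups;
\item[(ii)] every $x$ supported on $G_1\cup\dots\cup G_{k-1}$ has $L(x)-L^*\ge2\varphi e^{-2k\varphi}(L(0)-L^*)$.
\end{itemize}
\end{proposition}

Place the odd groups on one node and the even groups on another, and start at zero. By (i), Hydra and Hydra$^2$ reach at most one new group per iteration. So do CoCoA \citep{CoCoA} and its accelerated form \citep{AccCoCoA}, even with exact local solves. Since $\varphi=\Theta(\sqrt{\mu/\omega})$, all of them need $\Omega(\sqrt{\omega/\mu}\log(\Delta/\epsilon))$ iterations in the worst case, for small $\epsilon$.

\paragraph{Coral vs variance reduction for saddle points.} Sampling a row and a column by squared norm, around an anchor, is the approach of \citet{BB16} and \citet{CJST}. With a full pass per anchor and a strongly convex regularizer, it already leads to $\sqrt{d/(h\mu)}$ anchor updates. Our pull towards the anchors follows \citet{Katyusha} and \citet{AM22}. Nested anchors appear in \citet{SNVRG}, and performing dual steps by averaging the arguments of a gradient appears in \citet{LZ18}. What we add is the execution of the inner loop on the core alone. We also add the analysis in Lemma~\ref{lem:step}, which handles sampled anchors and strong convexity in $f$ with a single potential.

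\paragraph{Coral vs distributed SVRG.} For the square loss with $\mu=\mu_R$, the dual of \eqref{eq:P} is a smooth finite sum with one term per column. \citet{DSVRG} solve it in $\sqrt{c/\mu}$ rounds of full passes, using randomly allocated data and extra sampled terms. They prove a matching lower bound for a class of methods whose nodes hold whole terms. \citet{JKSW} show that $h$ reused terms and $\sqrt{d/(h\mu)}$ full passes suffice. For dense data, $h$ whole columns occupy $hn$ numbers, whereas a core occupies $h^2$. Section~\ref{sec:reuse} combines their reuse idea with cores and compares the resulting bounds.

\paragraph{Coral vs communication-avoiding methods.} \citet{DFDM} unroll several coordinate steps for least squares by communicating a Gram matrix. A core needs no matrix products, and it works when both the loss and the regularizer are nonquadratic. Submatrices sampled by row and column norms go back to \citet{FKV}, who used them for low-rank approximation.

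\section{Distributed computation of the steps}\label{sec:protocol}

\subsection{Basic protocol}\label{sec:basic}

Vectors in $\R^d$ are stored by the owners of their coordinates. Every node keeps the vectors $y$, $\tilde y$, $\bA x$, $\bA\tilde x$ and $\bA X(\tilde w)$ in $\R^n$.

\begin{lemma}\label{lem:protocol}
A round can be carried out exactly with $O(1)$ reduce-all operations of total length $O(n+\nnz(\bC))$. Each node reads $O(\tau)$ columns in expectation and performs $O(n+\nnz(\bC))$ further operations. In the plain variant the same holds without the term $\nnz(\bC)$.
\end{lemma}

\begin{proof}
Write $w_0=(x_0,y_0,v_0)$, $b=(x_b,y_b,v_b)$ and $\bar w_t=(\bar x_t,\bar y_t,\bar v_t)$. Recall that $c,s,h\le d\le n$.

\emph{Exchange.} Each node evaluates $X^i(w_0)$ on its part of $\hat S$. It can then form $y_b$ and its parts of $x_b$ and $v_b$. One reduce-all gives every node $\bA x_b$. All nodes generate the indices of Step 7 from the shared seed. For each $t$, the owner of $i_t$ announces the nonzeros of $\bC_{:t}$ with their positions, the description of $R_{i_t}$, and the four numbers
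\[
\bA_{:i_t}^Ty_0,\qquad\bA_{:i_t}^Ty_b,\qquad v_0^{i_t},\qquad v_b^{i_t}.
\]
A node owns $h/c\le\tau$ of these columns in expectation. The announcements take two reduce-all operations. The first, of length $c$, publishes the message lengths. In the second, each node fills its own segment of an otherwise zero vector.

\emph{Local steps.} Unrolling Step 8 gives
\begin{equation}\label{eq:unroll}
\bar w_t=q^{t+1}w_0+(1-q^{t+1})b+\gamma\sum_{r<t}q^{t-r}\delta_r.
\end{equation}
Each node maintains two vectors indexed by $\mathcal J$, namely
\[
\Sigma_t=\sum_{r<t}q^{-r}\alpha_r\bC_{:r},\qquad\Sigma'_t=\sum_{r<t}q^{-r}\alpha'_re_{j_r}.
\]
(If $h=1$, only the empty sums at $t=0$ occur. If $h\ge2$, then $1\le q^{-r}\le4$.) By \eqref{eq:unroll},
\begin{align*}
(\bA\bar x_t)^{j_t}&=q^{t+1}(\bA x_0)^{j_t}+(1-q^{t+1})(\bA x_b)^{j_t}+\gamma q^t\,\Sigma_t^{j_t},\\
\bA_{:i_t}^T\bar y_t&=q^{t+1}\bA_{:i_t}^Ty_0+(1-q^{t+1})\bA_{:i_t}^Ty_b+\gamma q^t\,\bC_{:t}^T\Sigma'_t,\\
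\bar v_t^{i_t}&=q^{t+1}v_0^{i_t}+(1-q^{t+1})v_b^{i_t}.
\end{align*}
Every node knows the right-hand sides, so it can compute $\alpha_t$ and $\alpha'_t$ from \eqref{eq:XY} and \eqref{eq:delta}. Including the update of the two sums, step $t$ costs $O(1+\nnz(\bC_{:t}))$ operations and no communication.

\emph{Update.} We have $w_h=q^hw_0+(1-q^h)b+\gamma\sum_{r<h}q^{h-1-r}\delta_r$. Each node forms the new $y$ and its parts of the new $x$ and $v$. One more reduce-all sums the vectors $q^{h-1-r}\alpha_r\bA_{:i_r}$ and yields the new $\bA x$.

In the plain variant $\bar w_0=b$. Once $\bA x_b$ is known, every node computes $Y(b)$, and $X^i(b)$ and $X^i(w_0)$ on its part of $\hat S'$. A second reduce-all updates $\bA x$.
\end{proof}

\subsection{Advanced protocol: sending the cores once}\label{sec:reuse}

Cores do not depend on the iterates, which suggests storing a few large ones and using them repeatedly. Reuse breaks the independence needed in Lemma~\ref{lem:step}. Following \citet{JKSW}, we restore it by solving proximal subproblems accurately and perturbing the answers. Our perturbation is randomly shifted rounding, as in \citet{SZ99}. The outer loop is the accelerated proximal point method \citep{Guler}.

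Fix $1\le h\le c\tau$, and let $\xin,\Delta,\epsilon,\rho$ be as in Theorem~\ref{thm:main}. Put
\[
\Lambda=2+3\mu+\frac d{hm^2},\qquad
K=\Big\lceil5\sqrt{\Lambda/\mu}\,\log\frac{4\Delta}\epsilon\Big\rceil,\qquad
J=\Big\lceil32\log\frac{48Kd^{5/2}\Lambda}{\mu\rho}\Big\rceil.
\]
Let $a>0$ solve $\Lambda a^2=\mu(1+2a)$. Put $\Delta_k=2\Delta(1+a/4)^{-k}$ and $r_k=\sqrt{\mu\Delta_k}/(8d\Lambda)$. Draw the random indices for $J$ epochs of Coral \emph{once}. Starting from $u_{-1}=u_0=\xin$, do the following for $k=1,\dots,K$.
\begin{enumerate}
\item Set $z_k=u_{k-1}+(u_{k-1}-u_{k-2})/(1+2a)$.
\item Starting at $z_k$, run these $J$ epochs with the regularizer $R+\frac\Lambda2\|\cdot-z_k\|^2$, using $(0,\Lambda)$ in place of $(\mu_f,\mu_R)$. Let $\hat p_k$ be the final value of $X(w)$.
\item Set $u_k^i=r_k\lfloor\hat p_k^i/r_k+U_k^i\rfloor$, where the $U_k^i$ are fresh, independent and uniform on $[0,1)$.
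\end{enumerate}

\begin{theorem}\label{thm:reuse}
We have $\Prob(L(\mathcal T(u_K))-L^*\le\epsilon)\ge1-\rho$. Only $mJ$ cores are used. Once they are stored on the nodes, the method takes
\[
O\left(J\Big(m+\frac{m+\sqrt{d/h}}{\sqrt\mu}\Big)\log\frac{4\Delta}\epsilon\right)
\]
iterations. These are standard, except that each node performs $O(n+Z(h))$ scalar operations per iteration in expectation.
\end{theorem}

The proof is in Appendix~\ref{app:reuse}. We record two consequences for $\mu\le1$, writing $\tilde O$ to hide logarithms.

\begin{itemize}
\item \emph{Cores sent over the network.} Let $\tau=s$, $T_0=(d\bar\omega/(n\mu^2))^{1/5}$ and $h=\min\{d,\lfloor(n^2d^3/(\bar\omega^2\mu))^{1/5}\rfloor\}$. Then $Z(h)\le nT_0$ and $\sqrt{d/(h\mu)}\le\max\{\mu^{-1/2},\sqrt2\,T_0\}$. Including the transmission of the cores, the expected number of reduce-all operations of length $n$ is
\[
\tilde O\big(\mu^{-1/2}+T_0\big)\le\tilde O\big(\mu^{-1/2}+\omega^{1/5}\mu^{-2/5}\big).
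\]
Sending whole dense columns in the scheme of \citet{JKSW} gives $\min_h(h+\sqrt{d/(h\mu)})\asymp(d/\mu)^{1/3}$ instead. Even for $\omega=d$, our bound is smaller, up to logarithms, whenever $\mu>d^{-2}$. For smaller $\mu$, neither bound beats sending the whole matrix.

\item \emph{Cores loaded with the data.} For dense $\bA$ take $h=\min\{c\tau,\lfloor\sqrt{\tau n}\rfloor\}$. A core has at most $\tau n$ entries, so an iteration costs the same as one of Hydra, up to a constant. All cores together occupy $O(J)$ times a node's share of $\bA$. The iteration count is $\tilde O((m+(d/\tau)^{1/4})/\sqrt\mu)$. At $\tau=s$ this is $\tilde O(c^{1/4}/\sqrt\mu)$, against $\tilde O(c^{1/2}/\sqrt\mu)$ for distributed SVRG.
\end{itemize}

\section{Extensions and limitations}\label{sec:ext}

The plain variant does not use separability of $\phi$. Its rate therefore holds for every loss allowed in Hydra's theorem, on taking $\phi(u)=f(\bA^+u)$ with $\bA^+$ the pseudoinverse. The fourth-root bound does need separability. The assumption $n\ge d$ enters only the accounting of costs.

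Unlike Hydra, Coral needs lower bounds on $\mu_f$ and $\mu_R$, and its logarithm contains the extra factor $2+\sigma/\mu$. The $h$ steps on a core are sequential: we bound rounds, message lengths and arithmetic per node, but not parallel depth inside a node. We do not prove that the exponents $1/4$ and $1/5$ are optimal, and we report no experiments.

\appendix

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}

(i) Each coordinate lies in $\hat S$ with probability $\tau/s$, so $\E\zeta=0$. The nodes contribute independent mean-zero terms to $\bA\zeta$, so it suffices to treat one node. Let sums run over its coordinates and put $\xi_i=u^i\bA_{:i}$. Let $\varpi=\frac{s(\tau-1)}{\tau(s-1)}\in[0,1]$, with $\varpi=0$ if $s=1$. Two distinct coordinates of the node are both sampled with probability $\varpi\tau^2/s^2$. Hence
\[
\E\Big\|\frac s\tau\sum_{i\in\hat S}\xi_i\Big\|^2=\Big(\frac s\tau-\varpi\Big)\sum_i\|\xi_i\|^2+\varpi\Big\|\sum_i\xi_i\Big\|^2.
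\]
Subtracting the squared mean $\|\sum_i\xi_i\|^2$ leaves at most $m\sum_i(u^i)^2$.

(ii) Put $u=X(\bar w_t)-X(w_0)$ and $u'=Y(\bar w_t)-Y(w_0)$. If $\pi_j=0$, then row $j$ is zero and $(u')^j=0$. So \eqref{eq:delta} is unbiased, and
\[
\E_t\|\bA\delta_t^{\rm x}\|^2=\sum_i\frac1d\,d^2(u^i)^2=d\|u\|^2,\qquad
\E_t\|\bA^T\delta_t^{\rm y}\|^2=\sum_{j:\pi_j>0}\frac{\|\bA_{j:}\|^2}{\pi_j}\big((u')^j\big)^2=d\|u'\|^2.
\]
In the plain variant, part (i) gives unbiasedness and $\E_0\|\bA\delta_0^{\rm x}\|^2\le\|\bA u\|^2+m\|u\|^2\le(\sigma+m)\|u\|^2$. Also $\|\bA^Tu'\|^2\le\sigma\|u'\|^2$. \qed

\section{Proof of Proposition~\ref{prop:chain}}\label{app:chain}

For $1\le l\le2k$ let $t_l=\sqrt{(1-\mu)/2}\,\sum_{i\in G_l}x^i$. Put $t_0=1$, $t_{2k+1}=0$ and
\[
f(x)=\frac12\sum_{l=0}^{2k}(t_{l+1}-t_l)^2+\frac\mu2\|x\|^2.
\]
Represent each difference by $r$ identical rows scaled by $r^{-1/2}$, and the last term by the rows of $\sqrt\mu\,\mathbf I$. The columns have norm one, $n\ge d$, $\omega=2r$, and (i) holds.

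For $1\le p\le2k+1$ let $F_p$ be the minimum of $f$ over vectors supported on the first $p-1$ groups. The minimizer is constant on each group, so that $\frac\mu2\|x\|^2=(\cosh\varphi-1)\sum_{l\ge1}t_l^2$. The optimality conditions are $t_{l-1}+t_{l+1}=2t_l\cosh\varphi$ for $1\le l<p$, with $t_p=0$. Their solution is $t_l=\sinh((p-l)\varphi)/\sinh(p\varphi)$. The objective is a quadratic form in $t_1,\dots,t_{p-1}$ plus $\frac12-t_1$, so
\[
F_p=\tfrac12(1-t_1)=\tfrac12\big(1-\cosh\varphi+\sinh\varphi\,\coth(p\varphi)\big).
\]
Since $L(0)=F_1$ and $L^*=F_{2k+1}$,
\[
\frac{F_k-L^*}{L(0)-L^*}\ge\frac{\coth(k\varphi)-\coth(2k\varphi)}{\coth\varphi-1}=\frac{e^{2\varphi}-1}{2\sinh(2k\varphi)}\ge2\varphi e^{-2k\varphi}.
\]
This is (ii). \qed

\section{Proof of Theorem~\ref{thm:reuse}}\label{app:reuse}

Let $p(z)$ minimize $L+\frac\Lambda2\|\cdot-z\|^2$. The \emph{ideal run} uses the same shifts $U_k$ but rounds $p_k:=p(z_k)$ in place of $\hat p_k$. Below, $z_k$ and $u_k$ refer to the ideal run, and $p_{-1}=p_0=\xin$. Since $\Lambda\ge3\mu$, we have $\sqrt{\mu/\Lambda}\le a\le1$. Moreover $\|u_k-p_k\|\le\sqrt d\,r_k$ and $r_{k-2}\le\frac54r_k$.

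\begin{enumerate}
\item \emph{The ideal run converges for every choice of the shifts.} Define
\[
o_k=p_k+\frac{p_k-p_{k-1}}a,\qquad
\mathcal E_k=L(p_k)-L^*+\frac\mu2\|o_k-x_*\|^2,\qquad
\xi_k=z_k-p_{k-1}-\frac{p_{k-1}-p_{k-2}}{1+2a}.
\]
Then $\mathcal E_0\le2\Delta=\Delta_0$. Also $\|\xi_k\|\le3\sqrt d\,r_{k-2}\le\frac{15}4\sqrt d\,r_k$, so $\Lambda^2\|\xi_k\|^2/\mu\le\Delta_k/4$. Let $g_k=\Lambda(z_k-p_k)\in\partial L(p_k)$. The equation defining $a$ gives
\[
\mu(o_k-o_{k-1})-a\mu(p_k-o_k)=\frac\mu a\big[(1+2a)(p_k-p_{k-1})-(p_{k-1}-p_{k-2})\big]=-a(g_k-\Lambda\xi_k).
\]
By convexity and $p_k-p_{k-1}=a(o_k-p_k)$,
\begin{align*}
\mathcal E_k-\mathcal E_{k-1}&\le\ve{g_k}{p_k-p_{k-1}}+\mu\ve{o_k-o_{k-1}}{o_k-x_*}\\
&=a\ve{g_k}{x_*-p_k}+a\mu\ve{p_k-o_k}{o_k-x_*}+a\Lambda\ve{\xi_k}{o_k-x_*}.
\end{align*}
The three terms are controlled by
\begin{align*}
\ve{g_k}{x_*-p_k}&\le L^*-L(p_k)-\tfrac\mu2\|p_k-x_*\|^2,\\
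\ve{p_k-o_k}{o_k-x_*}&\le\tfrac12\|p_k-x_*\|^2-\tfrac12\|o_k-x_*\|^2,\\
\Lambda\ve{\xi_k}{o_k-x_*}&\le\tfrac\mu4\|o_k-x_*\|^2+\Lambda^2\|\xi_k\|^2/\mu.
\end{align*}
Hence $(1+\frac a2)\mathcal E_k\le\mathcal E_{k-1}+\frac a4\Delta_k$, and induction gives $\mathcal E_k\le\Delta_k$. By \eqref{eq:final}, $\sigma\le d$ and $\log(1+a/4)\ge a/5$,
\[
L(\mathcal T(u_K))-L^*\le\Delta_K+\tfrac12\sigma d\,r_K^2\le2\Delta_K\le\epsilon.
\]

\item \emph{Coral is accurate at the ideal centers.} For $k\ge-1$,
\[
\|u_k-x_*\|\le\sqrt{2\Delta_k/\mu}+\sqrt d\,r_k\le1.6\sqrt{\Delta_k/\mu}.
\]
Comparing the proximal objective at $p_k$ and at $x_*$ gives $\|z_k-p_k\|\le\|z_k-x_*\|$. Therefore
\[
\|z_k-p_k\|\le4.8\sqrt{\Delta_{k-2}/\mu}\le6\sqrt{\Delta_k/\mu}.
\]
Let $\hat p_k$ now denote the result of the stored epochs at the ideal center $z_k$. This center depends only on $U_1,\dots,U_{k-1}$, so it is independent of the stored indices. Lemma~\ref{lem:epoch} thus applies conditionally on $z_k$, with $\nu=\Lambda$ and $\theta=\frac12$. Using $D_f(z_k,p_k)\le\frac\sigma2\|z_k-p_k\|^2$ and $\frac\sigma\Lambda(1+\frac\sigma\Lambda)\le d^2$, we obtain
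\[
\E\|\hat p_k-p_k\|^2\le36\,d^2e^{-J/16}\Delta_k/\mu.
\]

\item \emph{The two runs agree.} The shift $U_k$ is independent of $(\hat p_k,p_k)$. Given this pair, coordinate $i$ of the two points is rounded differently with probability at most $|\hat p_k^i-p_k^i|/r_k$. So the two roundings differ with probability at most
\[
\frac{\sqrt d}{r_k}\big(\E\|\hat p_k-p_k\|^2\big)^{1/2}\le48\,d^{5/2}\frac\Lambda\mu e^{-J/32}\le\frac\rho K.
\]
With probability at least $1-\rho$ they agree for every $k$. On that event, induction on $k$ shows that the actual run coincides with the ideal run.

\item \emph{Cost.} There are $O(KJm)$ iterations, and $m\sqrt{\Lambda/\mu}=O(m+(m+\sqrt{d/h})/\sqrt\mu)$. With the cores stored, the protocol of Lemma~\ref{lem:protocol} no longer transmits $\bC$, so its messages have length $O(n)$. Its other costs are unchanged. \qed
\end{enumerate}

\end{document}
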